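\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\cn}{\mathcal N}
\newcommand{\fri}{\mathfrak I}
\newcommand{\code}{\mathfrak C}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cd}{\overline C_{\mathrm{det}}}
\newcommand{\Cr}{\overline C_{\mathrm{random}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Positivity and Discontinuity for Finite Arbitrarily Varying Quantum Channels: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much quantum Shannon theory does it take to see that a capacity can jump? Boche and N\"otzel showed that the deterministic message transmission capacity of finite arbitrarily varying quantum channels (AVQCs), under the average error criterion, can vanish while the randomness-assisted capacity is positive, and that it is discontinuous. Their proof rests on the symmetrizability theorem, a quantum coding theorem and the continuity of a regularized entropic formula.

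We prove both results directly from the definition of capacity, for their whole two-parameter family of examples. The only tools are linear algebra and the inequalities of Markov and Chebyshev. The proof also shows that the jump has height exactly $1/2$.

As a supplement we recover, for finite AVQCs and without any entropy, the stability of positivity and the characterization of the discontinuity points. The latter uses two standard operator estimates.
\end{abstract}

\section{Introduction}

The parameters of a communication system are never known exactly, so it matters whether its capacity depends continuously on them. For memoryless quantum channels it does, by a theorem of Leung and Smith \cite{ls}. Boche and N\"otzel \cite{bn} discovered that this can fail in the presence of a jammer. Our purpose is to give an elementary proof of their theorem.

In the model, a finite set $\fri$ of channels between finite-dimensional systems is known to everybody. Sender and receiver fix a code. The jammer, who knows the code but not the message, then picks a member of $\fri$ for each channel use. The best rate at which the average error can be made to vanish against all such choices is the deterministic capacity $\Cd(\fri)$. If the code may be drawn at random, out of the jammer's sight, one obtains $\Cr(\fri)$.

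That these numbers can differ for classical channels goes back to Blackwell, Breiman and Thomasian \cite{bbt}, whose example adds a bit of the jammer to the bit of the sender. Ahlswede \cite{ahl} proved that the first number is either zero or equal to the second. The theory was extended to classical-quantum channels in \cite{ab} and to AVQCs in \cite{abbn}. Boche and N\"otzel put a measurement in front of the adder and obtained an AVQC with $\Cd=0<\Cr$. Their main theorem says that $\Cd$ jumps as soon as a little of a partially depolarizing channel is mixed in.

The calculations in \cite{bn} are brief, but they are turned into statements about capacities by four substantial results:
\begin{enumerate}
\item the equivalence of $\Cd=0$ with symmetrizability at all block lengths, and the accompanying dichotomy \cite{abbn};
\item the coding theorem for arbitrarily varying classical-quantum channels \cite{ab};
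\item a regularized Holevo formula for $\Cr$ \cite[Lemma 2]{bn};
\item the continuity of that formula, by the entropy estimates of \cite{ls}.
\end{enumerate}

We use none of these. Instead we look at the example in two bases. In the standard basis the jammer can only erase, and he erases about half the letters of a random word. Together with a dimension count, this places $\Cr$ near $1/2$. In the conjugate basis he has no influence at all, and the admixed channel lets a faint signal through. Plain repetition of this signal tells the receiver which code is in use, at no cost in rate, so that $\Cd=\Cr$. When the admixture disappears, so does the signal, and the jammer wins by imitating the sender. Sections \ref{sec:advantage} and \ref{sec:jump} contain the complete proof.

Section \ref{sec:stability} is a supplement which the main theorem does not need. It derives the general statements of \cite{bn} on the continuity of $\Cd$, again without a capacity formula. We do not treat the results of \cite{bn} on entanglement and strong subspace transmission or on finite resources.

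Several of our steps are old. The imitation attack comes from \cite{bbt} and Ericson \cite{eri}, the threshold argument in Lemma \ref{lem:random} from Shannon \cite{sha}, and the dimension count is familiar from \cite{nay}. Sampling a few codes and naming one of them in a prefix is Ahlswede's elimination technique \cite{ahl}. It is the one piece of the general theory that we keep, and we prove what we need of it. The use of two signals which the jammer cannot confuse goes back to \cite{kw} and appears for AVQCs in \cite{abbn}. The off-diagonal matrix entry that we measure is the one Boche and N\"otzel use to refute symmetrizability. Our contribution is to read it as a jamming-free side channel, and to replace the coding theorem, the capacity formula and its continuity by two direct bounds.

Among later developments are discontinuity examples for classical channels \cite{bsp} and for classical-quantum wiretap channels \cite{bcdn}, which also combine a symmetrizability criterion with an entropic formula. A minimax approach to randomness-assisted coding theorems is given in \cite{cyb}.

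\section{Notation}

Hilbert spaces are complex and finite dimensional, logarithms have base two, and $[M]=\{1,\dots,M\}$. A POVM is a finite family of positive semidefinite operators with sum $\one$. We write $\mathcal C(\hr,\kr)$ for the set of channels (completely positive trace preserving maps) from $\hr$ to $\kr$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\lozenge$ for the diamond norm. For finite sets of channels, $D_\lozenge(\fri,\fri')$ is the least $\delta$ such that each member of either set is within diamond distance $\delta$ of a member of the other. Continuity always refers to this metric on the nonempty finite subsets of a fixed $\mathcal C(\hr,\kr)$.

We label the standard basis $e_1,e_2,e_3$ of $\mathbb C^3$ as $|1\rangle,|{-1}\rangle,|0\rangle$, identify $\mathbb C^2$ with the span of the first two vectors, and put $\sigma_y=|y\rangle\langle y|$. The maximally mixed state is $\pi$. It may be taken on $\mathbb C^2$ or on $\mathbb C^3$, since we only use that it is diagonal.

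\section{Definitions}

A \emph{finite AVQC} is a finite family $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$. For $s^l\in\bS^l$ let $\cn_{s^l}=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$.

\begin{definition}[Codes]
A \emph{deterministic code} $\code$ of length $l$ with $M$ messages consists of states $(\rho_m)_{m\in[M]}$ on $\hr^{\otimes l}$ and a POVM $(D_m)_{m\in[M]}$ on $\kr^{\otimes l}$. Its \emph{error} is $\max_{s^l}e(\code,s^l)$, where
\[
e(\code,s^l)=1-\frac1M\sum_{m=1}^M\tr\{D_m\cn_{s^l}(\rho_m)\}.
\]
A \emph{random code} is a random variable $\code$ whose values are such codes, with $l$ and $M$ fixed. Its error is $\max_{s^l}\E\,e(\code,s^l)$.
\end{definition}

Only finitely many expectations matter here, so by Carath\'eodory's theorem a random code may be assumed to take finitely many values.

\begin{definition}[Capacities]
$\Cd(\fri)$ is the supremum of $\limsup_l\frac1l\log M_l$ over all sequences of deterministic codes, of length $l$ and with $M_l$ messages, whose errors tend to zero. $\Cr(\fri)$ is defined in the same way with random codes.
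\end{definition}

These are the quantities $\Cd(\fri,0)$ and $\Cr(\fri,0)$ of \cite{bn}. Clearly $\Cd\le\Cr$. A code can be padded with idle channel uses, so it is enough to construct codes along an increasing sequence of lengths whose successive ratios tend to one. By padding, too, both capacities of $\fri^k=\{\cn_{s^k}\}_{s^k\in\bS^k}$ are $k$ times those of $\fri$.

\begin{definition}[Schemes]
A \emph{scheme} for $\fri$ consists of two states $\tau_1,\tau_{-1}$ on $\hr$ and a POVM $(E_1,E_0,E_{-1})$ on $\kr$. It turns a letter $x\in\{\pm1\}$ into an outcome $y\in\{1,0,-1\}$ with probability $\tr\{E_y\cn_s(\tau_x)\}$. We write $\E_s$ for the expectation when $x$ is uniformly distributed and the jammer chooses $s$.
\end{definition}

\section{Main Results}

The first two statements are Theorems 2 and 3 of \cite{bn}, with exact values added. The second is the main theorem.

\begin{theorem}[Shared randomness helps]\label{thm:gap}
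Let $\fri$ be a finite AVQC of the form $\cn_s(\rho)=\sum_{x\in\bX}\tr\{\rho L_x\}\rho_{s,x}$, with a POVM $(L_x)_{x\in\bX}$ and states $\rho_{s,x}$.
\begin{enumerate}
\item Suppose that there are probability distributions $p_x$ on $\bS$ with
\begin{equation}\label{eq:sym}
\sum_s p_{x'}(s)\rho_{s,x}=\sum_s p_x(s)\rho_{s,x'}\qquad\text{for all }x,x'\in\bX.
\end{equation}
Then $\Cd(\fri)=0$.
\item The AVQC $\fri_1=\{\mathcal A_1,\mathcal A_{-1}\}\subset\mathcal C(\mathbb C^2,\mathbb C^3)$ given by
\[
\mathcal A_s(\rho)=\sum_{x=\pm1}\tr\{\rho\sigma_x\}\,\sigma_{(x+s)/2}
\]
satisfies \eqref{eq:sym}, and $\Cr(\fri_1)=1/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Discontinuity of $\Cd$]\label{thm:main}
For $\lambda,\eta\in[0,1]$ let
\[
\mathcal D_\eta(\rho)=(1-\eta)\rho+\eta\,\tr\{\rho\}\pi,\qquad
\fri_\lambda^\eta=\{(1-\lambda)\mathcal D_\eta+\lambda\mathcal A_s\}_{s=\pm1}.
\]
Then $D_\lozenge(\fri_\lambda^\eta,\fri_1)\le2(1-\lambda)$, and for every $\eta\in[0,1)$
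\begin{align}
&\Cd(\fri_\lambda^\eta)=\Cr(\fri_\lambda^\eta)>0\qquad\text{for all }\lambda\in[0,1),\label{eq:equal}\\
&\lim_{\lambda\to1}\Cr(\fri_\lambda^\eta)=\Cr(\fri_1)=\tfrac12,\qquad\Cd(\fri_1)=0.\label{eq:limit}
\end{align}
Hence $\Cd$ is discontinuous at $\fri_1$. For $\eta=0$, the common value in \eqref{eq:equal} is $1-\lambda/2$.
\end{theorem}

\begin{remark}
In \cite[Theorem 3]{bn} the equality in \eqref{eq:equal} is printed with the limiting AVQC $\fri_1$ on its right-hand side. This is a misprint, as the noiseless case $\lambda=\eta=0$ shows. The argument given there yields \eqref{eq:equal}.
\end{remark}

The supplementary results hold for all finite AVQCs. The first contains Theorem 4 of \cite{bn}.

\begin{theorem}[Stability of positivity]\label{thm:stable}
Let $\fri$ be a finite AVQC with $\Cd(\fri)>0$. There is $\delta>0$ such that $\Cd(\fri')=\Cr(\fri')>0$ for all finite AVQCs $\fri'$ with $D_\lozenge(\fri,\fri')\le\delta$.
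\end{theorem}

\begin{theorem}[Continuity of $\Cr$]\label{thm:cont}
Let $\fri,\fri'\subset\mathcal C(\hr,\kr)$ be finite AVQCs, $d=\dim\kr$ and $\delta>0$. If $D_\lozenge(\fri,\fri')\le\delta$, then
\[
|\Cr(\fri)-\Cr(\fri')|\le2\log(1+2d^2\sqrt\delta).
\]
\end{theorem}

\begin{remark}
The continuity itself is known \cite{bn}, and the entropic method of \cite{ls} gives a better dependence on $\delta$. It is pointed out in \cite{bn} that this method requires a capacity formula. Our proof converts codes for $\fri$ into codes for $\fri'$ instead.
\end{remark}

Together these theorems give Corollary 1 and Theorem 5 of \cite{bn}.

\begin{corollary}[Points of discontinuity]\label{cor:points}
$\Cd$ is discontinuous at a finite AVQC $\fri$ if and only if $\Cd(\fri)=0<\Cr(\fri)$ and $\fri$ is a limit of finite AVQCs with positive deterministic capacity. In particular, $\Cd$ is continuous wherever it is positive.
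\end{corollary}

\section{Proofs}

\subsection{The advantage of shared randomness}\label{sec:advantage}

\begin{proof}[Proof of Theorem \ref{thm:gap}, part 1]
Take a deterministic code of any length $l$ with $M\ge2$ messages. Let $P_m(x^l)=\tr\{\rho_m(L_{x_1}\otimes\dots\otimes L_{x_l})\}$, and let $\omega_{x,x'}=\omega_{x',x}$ be the state in \eqref{eq:sym}. The jammer draws $m'$ uniformly from $[M]$, then $z^l$ from $P_{m'}$, and then the $s_i$ independently from $p_{z_i}$. Given $m'$ and the true message $m$, the output is
\[
\Omega_{m,m'}=\sum_{x^l,z^l}P_m(x^l)P_{m'}(z^l)\bigotimes_{i=1}^l\omega_{x_i,z_i}=\Omega_{m',m}.
\]
Since $D_m+D_{m'}\le\one$ for $m\ne m'$, the probability of correct decoding is
\[
\frac1{2M^2}\sum_{m,m'}\tr\{(D_m+D_{m'})\Omega_{m,m'}\}\le\frac{M(M-1)+2M}{2M^2}\le\frac34.
\]
So some $s^l$ causes an error of at least $1/4$, and $\Cd(\fri)=0$.
\end{proof}

For part 2 we bound $\Cr$ on the whole family $\fri_\lambda^\eta$ at once.

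\begin{lemma}\label{lem:random}
For every scheme for a finite AVQC $\fri$ and every $\theta\in(0,1)$,
\[
\Cr(\fri)\ge I:=\min_s\E_s\log(1+\theta xy).
\]
\end{lemma}

\begin{proof}
We may assume $I>0$. Let $0<R<R'<I$. Draw $M=\lceil2^{lR}\rceil$ independent uniform words $x_m\in\{\pm1\}^l$, to be sent letter by letter with the scheme. On observing $y^l$, the receiver chooses a message with the largest score
\[
t_m=\prod_{i=1}^l(1+\theta x_{m,i}y_i).
\]
Fix $s^l$ and the true message $m$. Then $\log t_m$ is a sum of $l$ independent terms in $[\log(1-\theta),1]$, each with mean at least $I$. By Chebyshev's inequality, $\mathbb P(t_m\le2^{lR'})=O(1/l)$ uniformly in $s^l$. Any other word $x_{m'}$ is independent of $y^l$, so $\E\,t_{m'}=1$, and Markov's inequality gives $\mathbb P(t_{m'}\ge2^{lR'})\le2^{-lR'}$. The error is therefore at most $O(1/l)+2^{l(R-R')}$, which tends to zero.
\end{proof}

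\begin{lemma}\label{lem:bounds}
For all $\lambda,\eta\in[0,1]$ and $\theta\in(0,1)$,
\[
\tfrac\lambda2\log(1+\theta)+(1-\lambda)\log(1-\theta)\ \le\ \Cr(\fri_\lambda^\eta)\ \le\ 1-\tfrac\lambda2.
\]
For $\eta=0$ the upper bound is an equality.
\end{lemma}

\begin{proof}
Use the standard basis: $\tau_x=\sigma_x$ and $E_y=\sigma_y$. Whatever $s$ is, $\mathcal A_s$ turns a uniform letter $x$ into $y=x$ or $y=0$, with probability $1/2$ each. For $\fri_\lambda^\eta$ we thus have $\mathbb P(xy=1)\ge\lambda/2$ and $\mathbb P(xy=-1)\le1-\lambda$, and Lemma \ref{lem:random} gives the lower bound. For $\eta=0$ these probabilities are $1-\lambda/2$ and $0$, and $\theta\to1$ gives $\Cr(\fri_\lambda^0)\ge1-\lambda/2$.

For the upper bound, let the jammer toss a fair coin at each use. The averaged channel has the form $\frac\lambda2\tr\{\cdot\}\sigma_0+(1-\frac\lambda2)\mathcal F$ with a channel $\mathcal F$. In other words, each input qubit is discarded independently with probability $\lambda/2$. Fix a deterministic code and condition on the set $T\subset[l]$ of surviving positions. Channel and decoder then amount to a POVM $(D_m^T)$ on the input qubits in $T$. If $\rho_m^T\le\one$ is the marginal of $\rho_m$ on these qubits, the success probability is
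\[
\frac1M\sum_m\tr\{D_m^T\rho_m^T\}\le\frac1M\sum_m\tr\{D_m^T\}=\frac{2^{|T|}}M.
\]
Hence every code with $M\ge2^{lR}$, deterministic or random, succeeds against this jammer with probability at most $\E\min\{1,2^{|T|-lR}\}$. This tends to zero for $R>1-\lambda/2$, because $|T|/l\to1-\lambda/2$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}, part 2]
The state $\sigma_{(x+s)/2}$ is symmetric in $x$ and $s$, so \eqref{eq:sym} holds with $p_x$ the point mass at $x$. Since $\fri_1=\fri_1^0$, Lemma \ref{lem:bounds} gives $\Cr(\fri_1)=1/2$.
\end{proof}

\subsection{The discontinuity}\label{sec:jump}

Any bias which the jammer cannot cancel makes shared randomness unnecessary.

\begin{lemma}\label{lem:bias}
Suppose that a scheme for a finite AVQC $\fri$ satisfies $\E_s[xy\mid x]\ge g>0$ for both letters $x$ and all $s$. Then $\Cd(\fri)=\Cr(\fri)>0$.
\end{lemma}

\begin{proof}
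Each of the finitely many functions $\theta\mapsto\E_s\log(1+\theta xy)$ vanishes at $0$ and has positive derivative there. So $\Cr(\fri)>0$ by Lemma \ref{lem:random}.

Now take any random codes of length $l$ with errors $\eps_l\to0$, and let $b=\lceil l^{1/4}\rceil$. Draw independent copies $\code_j$ of the $l$-th code, one for each $j\in\{\pm1\}^b$. Since $2^u\le1+u$ on $[0,1]$,
\[
\E\sum_{s^l}2^{\sum_je(\code_j,s^l)}\le|\bS|^l(1+\eps_l)^{2^b}.
\]
Fix a realization for which the sum is at most its expectation. Then
\begin{equation}\label{eq:few}
2^{-b}\sum_je(\code_j,s^l)\le2^{-b}\,l\log|\bS|+\log(1+\eps_l)\qquad\text{for all }s^l,
\end{equation}
and the right-hand side tends to zero.

Define a deterministic code whose messages are the pairs $(j,m)$. The sender transmits each letter of $j$ exactly $b^2$ times with the scheme, and then transmits $m$ with $\code_j$. The receiver estimates each letter by the sign of the sum of its $b^2$ outcomes, and then applies the decoder named by his estimate of $j$. For every choice of the jammer, Chebyshev's inequality bounds the probability of misreading a given letter by $b^2/(b^2g)^2$. So $j$ is misread with probability at most $1/(bg^2)$. Together with \eqref{eq:few}, this shows that the error tends to zero. The length is $l+b^3=l+o(l)$, so no rate is lost, and $\Cd(\fri)\ge\Cr(\fri)$.
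\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the conjugate basis: for $x=\pm1$ let $\tau_x=E_x$ be the projection onto $(|1\rangle+x|{-1}\rangle)/\sqrt2$, and let $E_0=\sigma_0$. The mean outcome in a state $\omega$ is $\tr\{X\omega\}$, where
\[
X=E_1-E_{-1}=|1\rangle\langle{-1}|+|{-1}\rangle\langle1|.
\]
This mean is $x$ for $\omega=\tau_x$. It is zero for $\pi$ and for every output of $\mathcal A_s$, because these states are diagonal. For $\fri_\lambda^\eta$ we therefore get
\[
\E_s[xy\mid x]=(1-\lambda)(1-\eta)\qquad\text{for all }s\text{ and }x,
\]
and Lemma \ref{lem:bias} proves \eqref{eq:equal}. Letting first $\lambda\to1$ and then $\theta\to1$ in Lemma \ref{lem:bounds} gives $\Cr(\fri_\lambda^\eta)\to1/2$. The same lemma gives the value for $\eta=0$, and the rest of \eqref{eq:limit} is Theorem \ref{thm:gap}. Finally, corresponding members of $\fri_\lambda^\eta$ and $\fri_1$ differ by $(1-\lambda)(\mathcal D_\eta-\mathcal A_s)$, which has diamond norm at most $2(1-\lambda)$.
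\end{proof}

\begin{remark}
The size of the bias affects the block length from which these codes work, but not their rate. This is why the capacity stays near $1/2$ until the bias is exactly zero.
\end{remark}

\subsection{Stability and continuity for general finite AVQCs}\label{sec:stability}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Choose a deterministic code for $\fri$, of some length $k$, with $M\ge2$ messages and error at most $1/12$. Split $[M]$ into sets $B_1,B_{-1}$ of size at least $M/3$, and put
\[
\tau_x=\frac1{|B_x|}\sum_{m\in B_x}\rho_m,\qquad E_x=\sum_{m\in B_x}D_m,\qquad E_0=0.
\]
This scheme for $\fri^k$ delivers either letter correctly with probability at least $3/4$. If $D_\lozenge(\fri,\fri')\le1/(8k)$, then replacing one tensor factor at a time shows that every member of $(\fri')^k$ is within $1/8$ of a member of $\fri^k$. Over $(\fri')^k$ either letter thus arrives correctly with probability at least $5/8$. Apply Lemma \ref{lem:bias} to $(\fri')^k$ with $g=1/4$, and divide both capacities by $k$.
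\end{proof}

For Theorem \ref{thm:cont}, and only there, we quote two facts.
\begin{itemize}
\item[(A)] \cite[Theorem 1]{ksw} Any $\cn,\cn'\in\mathcal C(\hr,\kr)$ have Stinespring isometries $V,V':\hr\to\kr\otimes\mathcal L$, with a common environment $\mathcal L$, such that $\|V-V'\|^2\le\|\cn-\cn'\|_\lozenge$.
\item[(B)] \cite[Lemma 2]{hn} If $0\le A\le\one$ and $B\ge0$, then, with inverses taken on the support,
\[
\one-(A+B)^{-1/2}A(A+B)^{-1/2}\le2(\one-A)+4B.
\]
\end{itemize}
We enlarge each decoding operator so that it tolerates errors on a few positions. This is the blowing-up idea of \cite{agk}. Quantum versions appear in \cite{ow} and, as a tool for strong converses, in \cite{bt}.

\begin{proof}[Proof of Theorem \ref{thm:cont}]
1) \emph{Enlarging the decoder.} Let $\kappa=2\sqrt\delta$. Let $W_0=\one,W_1,\dots,W_{d^2-1}$ be the Weyl unitaries, an orthogonal basis of the operators on $\kr$. For $a\in\{0,\dots,d^2-1\}^l$ put
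\[
W_a=\bigotimes_iW_{a_i},\qquad w_a=\kappa^{|\{i:\,a_i\ne0\}|},\qquad Z=\sum_aw_a\le(1+d^2\kappa)^l.
\]
Given a deterministic code of length $l$, let $G_m=\sum_aw_aW_aD_mW_a^*$. Let $P_m$ be the spectral projection of $G_m$ for the eigenvalues $\ge1/(lZ)$, and $Q_m=\one-P_m$. Since $\sum_mG_m=Z\one$,
\begin{equation}\label{eq:list}
\sum_mP_m\le lZ^2\one.
\end{equation}

2) \emph{Changing the channel.} Fix a product $\cn'$ of $l$ members of $\fri'$, and choose $s^l$ so that each $\cn_{s_i}\in\fri$ is within $\delta$ of the $i$-th factor. For one such pair of channels take $V,V'$ from (A) and set
\begin{align*}
U_i&=V'V^*+(\one-V'V'^*)(\one-VV^*)\\
&=\one+(V'-V)V^*-V'(V'-V)^*(\one-VV^*).
\end{align*}
The two terms in the first line are contractions with orthogonal supports and orthogonal ranges. So $\|U_i\|\le1$, and clearly $U_iV=V'$. The second line gives $\|U_i-\one\|\le\kappa$.

Write $U_i=\sum_cW_c\otimes F_{i,c}$, where $F_{i,c}=d^{-1}\tr_\kr\{W_c^*U_i\}$; we suppress identities on tensor factors. The map $d^{-1}\tr_\kr$ does not increase the operator norm, and $\tr\{W_c\}=0$ for $c\ne0$. Hence $\|F_{i,0}\|\le1$, and $\|F_{i,c}\|\le\kappa$ for $c\ne0$. It follows that $U=\bigotimes_iU_i=\sum_aW_a\otimes F_a$ with $\|F_a\|\le w_a$. The Cauchy--Schwarz inequality $\|\sum A_aB_a\|^2\le\|\sum A_aA_a^*\|\,\|\sum B_a^*B_a\|$ and $D_m^2\le D_m$ give
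\[
\|Q_mUD_m\|^2\le\|Q_mG_mQ_m\|\sum_a\frac{\|F_a\|^2}{w_a}\le\frac1l.
\]
Let $\phi$ be the image of a purification of $\rho_m$ under the product of the isometries $V$. Then $\phi$ purifies $\cn_{s^l}(\rho_m)$ and $U\phi$ purifies $\cn'(\rho_m)$. Squaring $\|Q_mU\phi\|\le l^{-1/2}+\|(\one-D_m)\phi\|$, we obtain
\begin{equation}\label{eq:miss}
\tr\{Q_m\cn'(\rho_m)\}\le\frac2l+2\bigl(1-\tr\{D_m\cn_{s^l}(\rho_m)\}\bigr).
\end{equation}

3) \emph{Thinning out.} Start from a random code for $\fri$ with $M$ messages and error $\eps_l$. Draw a realization, and independently draw $N=\lceil M/(lZ)^2\rceil$ independent uniform indices $m_1,\dots,m_N\in[M]$. Encode $j\in[N]$ as $\rho_{m_j}$ and decode with the operators $\Sigma^{-1/2}P_{m_j}\Sigma^{-1/2}$, where $\Sigma=\sum_jP_{m_j}$, completed arbitrarily to a POVM. This random code does not depend on $\cn'$. By (B), \eqref{eq:miss} and \eqref{eq:list}, its error over $\fri'$ is at most
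\[
2\Bigl(\frac2l+2\eps_l\Bigr)+4(N-1)\frac{lZ^2}M\le4\eps_l+\frac8l.
\]
The loss in rate is at most $\frac2l\log(lZ)\le2\log(1+d^2\kappa)+o(1)$. Exchanging the roles of $\fri$ and $\fri'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:points}]
By Theorem \ref{thm:cont}, $\Cr$ is continuous. If $\Cd(\fri)>0$, then $\Cd=\Cr$ near $\fri$ by Theorem \ref{thm:stable}, so $\Cd$ is continuous at $\fri$. If $\Cr(\fri)=0$, continuity at $\fri$ follows from $0\le\Cd\le\Cr$. In the remaining case $\Cd(\fri)=0<\Cr(\fri)$. For $\fri'$ near $\fri$, Theorem \ref{thm:stable} applied to $\fri'$ shows that $\Cd(\fri')$ is either zero or equal to $\Cr(\fri')>\Cr(\fri)/2$. So $\Cd$ is discontinuous at $\fri$ exactly when the second alternative occurs arbitrarily close to $\fri$.
\end{proof}

\end{document}
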